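\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{V-BLAST on Gaussian Matrices and in the Worst Case:\\
The Ordering Gain and the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The V-BLAST column permutation maximizes the smallest diagonal magnitude in
the $R$ factor of a matrix. We find the limit law of this optimum for
$(n+\nu)$-by-$n$ standard Gaussian matrices, real ($\beta=1$) or complex
($\beta=2$), with $\nu$ fixed. Its square is
$\frac2\beta\log n+(\nu+\frac12-\frac2\beta)\log\log n$, up to asymptotically
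normal fluctuations of variance $\frac2\beta\log\log n$. We deduce that the
V-BLAST Babai point has a sharp threshold at Gaussian noise variance
$\log n/(4\log\log n)$, and that no permutation chosen from the matrix alone
has a higher one. We also give a deterministic blocked algorithm that, in
exact arithmetic, attains the V-BLAST optimum on every matrix of full column
rank. On the Gaussian matrices above it needs only $\log^*n+O(1)$ rounds of
pivot selection, with any fixed probability below one. The worst case is very
different. For condition number at most $\kappa$, with $\kappa$ large, a
simple tournament approximates the optimum within $\kappa/\sqrt{\log\kappa}$.
This ratio is optimal up to a constant for binary tournaments on the inverse
factor with block size above $2\log_2\kappa$, and for all $\mathsf{NC}$
algorithms unless $\mathsf P=\mathsf{NC}$.
\end{abstract}

\section{Introduction}

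A multi-antenna receiver observes $b=A\mathring x+e$, where $A$ is a known
matrix with $n$ independent columns, $\mathring x$ is an unknown integer
vector, and $e$ is noise. A standard estimate of $\mathring x$ is the Babai
point~\cite{Babai}. One factors $AP=QR$ for a permutation $P$ and performs
back substitution, rounding each unknown as soon as it is computed. A step is
unreliable when its diagonal element of $R$ is small. The V-BLAST
permutation~\cite{WFGV} protects the weakest step: it attains
\[
\rho^*=\max_P\rho(P),\qquad \rho(P)=\min_i|R_{ii}|^2 .
\]

Pelleg, Avron, and Toledo~\cite{PAT} recently studied this permutation from
the viewpoint of high-performance computing. They gave an exact algorithm,
which scans the reduced matrix once per column, and a sketching algorithm,
which selects columns in blocks but is approximate. In their experiments on
Gaussian matrices, exact V-BLAST produced better orderings than the sketching
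algorithm, which in turn did better than the heuristic known as SQRD. They
closed by asking whether a tournament can approximate V-BLAST.

That work leads to two basic questions. How much does the optimal ordering
gain? And how many sequential pivoting decisions are needed to obtain the
gain? We address both for $(n+\nu)$-by-$n$ standard Gaussian matrices with
$\nu$ fixed. The real square case is the ensemble tested in~\cite{PAT}, and
the complex case is the i.i.d.\ Rayleigh channel.

We first determine the limit law of $\rho^*$ (Theorem~\ref{thm:law}). For
real square matrices, $\rho^*$ is centered at $2\log n-\frac32\log\log n$.
Its fluctuations are normal, although it is an extreme value. The Babai point
then has a sharp threshold at noise variance $\log n/(4\log\log n)$, which no
permutation computed from $A$ improves (Theorem~\ref{thm:babai}). Under SQRD,
or under a Gaussian sketch of fixed size, the expectation of $\rho(P)$ stays
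bounded (Proposition~\ref{prop:heur}). To our knowledge, even the order of
growth of $\rho^*$ had not been established.

We next show that the full gain requires very few decisions. A simple
deterministic rule, which selects a batch of columns in each round, attains
$\rho^*$ on every matrix, though its permutation may differ from the greedy
one. On Gaussian matrices it stops after $\log^*n+O(1)$ rounds with any fixed
probability below one (Theorem~\ref{thm:rounds}). The reason is an avalanche:
once $k$ columns have been selected, exponentially many others can be
selected without loss.

Finally, we determine what survives in the worst case
(Theorem~\ref{thm:worst}). Every permutation is within a factor $\kappa$ of
the optimal smallest diagonal, where $\kappa$ bounds the condition number. For
large $\kappa$, a tournament improves this to $\kappa/\sqrt{\log\kappa}$. No
binary tournament on the inverse factor with block size above $2\log_2\kappa$
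does better by more than a constant, and neither does any $\mathsf{NC}$
algorithm unless $\mathsf P=\mathsf{NC}$. This answers the question
of~\cite{PAT} for such tournaments.

Section~\ref{sec:back} fixes notation and reviews earlier work.
Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:gauss}
proves the two main theorems. Section~\ref{sec:babai} treats the Babai point
and the approximate orderings. Section~\ref{sec:worst} treats the worst case,
and Section~\ref{sec:concl} concludes. Arithmetic is exact throughout, and
$\log$ is the natural logarithm.

\section{Background}\label{sec:back}

Let $A=QR$ and $L=R^{-*}$. The columns $l_1,\dots,l_n$ of $L$ have Gram matrix
$K=(A^*A)^{-1}$. For $j\notin S\subset[n]$, the \emph{residual} of column $j$
is
\[
d_j(S)=\dist\bigl(l_j,\Span\{l_i:i\in S\}\bigr)^2 .
\]
It depends only on $K$, and it does not increase when $S$ grows. We describe a
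permutation by its selections $c_1,\dots,c_n$, where column $c_k$ of $A$ is
the $k$th from the right in $AP$. We write $S_k=\{c_1,\dots,c_k\}$. The $R$
factor of $AP$ satisfies~\cite{CP}
\[
\rho_k:=|R_{n-k+1,n-k+1}|^2=1/d_{c_k}(S_{k-1}).
\]
V-BLAST always selects a column with the smallest residual. For every proper
subset $S$,
\begin{equation}\label{eq:minimax}
\min_{j\notin S}d_j(S)\le 1/\rho^* .
\end{equation}
Indeed, in an optimal ordering, all the predecessors of the first column
outside $S$ belong to $S$.

A standard Gaussian scalar has density proportional to $e^{-\beta|g|^2/2}$,
with $\beta=1$ over $\mathbb R$ and $\beta=2$ over $\mathbb C$, so
$\E|g|^2=1$. We say that $A$ is \emph{Gaussian} if it is $(n+\nu)$-by-$n$ with
independent standard Gaussian entries, where $\nu\ge0$ is fixed. For a fixed
permutation, the variables $\beta\rho_k$ are then independent and
$\chi^2_{\beta(\nu+k)}$ distributed. The letters $c$ and $C$ denote positive
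constants that may depend on $\nu$ and may change from line to line.

\subsection{Statistical Analyses of V-BLAST}

Rigorous analyses of the optimal ordering have mostly kept $n$ fixed. Jiang,
Varanasi, and Li~\cite{JVL} treat the limit of vanishing noise, in which
ordering shifts the outage curve without changing its slope. Loyka and
Gagnon~\cite{LG} give bounds and approximations for the first step. They find
an $n$-fold gain in that limit, and they predict from it that the block error
rate vanishes as $n$ grows. Our results prove this prediction for integer
symbols, and show that the gain on a typical matrix is logarithmic.
\"Ozyurt and Torlak~\cite{OT} obtain exact distributions for a different rule,
which selects from left to right. Under such rules the remaining columns stay
conditionally independent. The columns of $L$, which V-BLAST compares, are
strongly dependent from the start.

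\subsection{Algorithms, and a Connection to Graph Peeling}

Cubic algorithms for V-BLAST are due to Hassibi~\cite{Hassibi}, to Benesty,
Huang, and Chen~\cite{BHC}, and to Chang and Paige~\cite{CP}. These, and the
Householder algorithm of~\cite{PAT}, select one column per step. The sketching
algorithm of~\cite{PAT} runs several V-BLAST steps on $\Omega L$, for a short
Gaussian matrix $\Omega$, before updating $L$. SQRD~\cite{SQRD} works on $A$
from left to right and takes the shortest reduced column. Tournament pivoting
for rank-revealing QR is due to Demmel, Grigori, Gu, and Xiang~\cite{DGGX}.

Since residuals are monotone, V-BLAST resembles the smallest-last ordering of
a graph~\cite{MB}. We borrow two ideas from that setting. One is to remove all
eligible items at once, which takes few rounds on random
hypergraphs~\cite{JMT}. The other is the approximability threshold of Anderson
and Mayr~\cite{AM}, who paired a peeling algorithm with a
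$\mathsf P$-hardness proof. Reproducing the pivots of a particular elimination
algorithm is known to be $\mathsf P$-complete in several
cases~\cite{Vavasis,LMM}. Our hardness result concerns the quality of the
ordering, however it is found.

\section{Attaining the Optimum in Rounds}\label{sec:alg}

Once a residual $\theta$ has proved unavoidable, any column with residual at
most $\theta$ can be selected without harming $\rho(P)$. The \emph{peeling
algorithm} selects all such columns together. It starts from $S=\emptyset$ and
$\theta=0$, and repeats the following round until $S=[n]$:
\begin{enumerate}
\item Compute $d_j(S)$ for all $j\notin S$, and set
$\theta\leftarrow\max\{\theta,\min_{j\notin S}d_j(S)\}$.
\item Select all $j\notin S$ whose computed residual is at most $\theta$, in
order of increasing index.
\end{enumerate}

\begin{lemma}\label{lem:opt}
For every $A$ of full column rank, the algorithm returns a permutation with
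$\rho(P)=\rho^*$, and the final value of $\theta$ is $1/\rho^*$.
\end{lemma}

\begin{proof}
Each round selects at least one column. Residuals do not increase, so the
final $\theta$ is at least $1/\rho(P)\ge1/\rho^*$. By~\eqref{eq:minimax},
$\theta$ never exceeds $1/\rho^*$.
\end{proof}

We will use the following \emph{deletion property}. If vectors $l_j$ with
$j\notin S_k$ are removed from the input, the first $k$ selections do not
change. To see this, note that the rounds before the one that selects $c_k$
are unaffected. In that round, either $\theta$ does not rise and $c_k$ is
eligible, or $\theta$ rises to the residual of $c_k$. In both cases $\theta$
is the same after the removal. V-BLAST also has the deletion property when
ties are broken by index.

\subsection{Operation Counts and Data Movement}

The residuals are the squared column norms of the reduced matrix obtained from
$L$. A round that selects $b$ columns computes these norms and their minimum,
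triangularizes the $b$ columns by Householder reflections without pivoting,
and updates the other columns. With the QR algorithm of~\cite{DGHL} and a
cache of $M$ words, this costs $O(n^2b)$ operations and $O(n^2b/\sqrt M+n^2)$
cache misses. A run of $h$ rounds therefore costs $O(n^3)$ operations and
\[
O\bigl(n^3/\sqrt M+hn^2\bigr)
\]
cache misses once $L$ is formed. When $h=O(n/\sqrt M)$, this is the cost of an
unpivoted QR factorization. For comparison, the exact algorithms analyzed
in~\cite{PAT} incur $\Omega(n^3)$ misses when $M\le n^2/8$.

\section{Theoretical Analyses on Gaussian Matrices}\label{sec:gauss}

This section proves two properties of Gaussian matrices. The first gives the
value of the optimum.

\begin{theorem}\label{thm:law}
If $A$ is Gaussian, then as $n\to\infty$,
\[
\frac{\rho^*-\frac2\beta\log n-\bigl(\nu+\frac12-\frac2\beta\bigr)\log\log n}
{\sqrt{\frac2\beta\log\log n}}
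\]
converges in distribution to a standard real normal variable.
\end{theorem}

The second bounds the number of rounds. As usual, $\log^*n$ is the number of
times the logarithm must be applied to $n$ to reach a value at most $1$.

\begin{theorem}\label{thm:rounds}
For every $\delta>0$ there is a constant $C_\delta$, depending also on $\nu$,
with the following property. For every $n$, the peeling algorithm applied to a
Gaussian $A$ stops within $\log^*n+C_\delta$ rounds with probability at least
$1-\delta$.
\end{theorem}

We prove the theorems together, after several auxiliary lemmas. We replace the
columns of $L$ by vectors that are independent given a random covariance. A
determinant of this covariance governs the probability that a vector is short,
and its fluctuations produce the normal law. Each early selection shrinks the
determinant by a constant factor, which produces the avalanche.

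\subsection{Making the Columns Independent}

Let $N\ge n$, let $B$ be an $(N+\nu)$-by-$N$ standard Gaussian matrix, and put
$\Lambda=(NB^*B)^{-1}$. Let $\xi_j=\Lambda^{1/2}g_j$ for $j\in[n]$, where the
$g_j$ are standard Gaussian vectors, independent of each other and of $B$.
The next lemma is an elementary finite form of the ergodic decomposition of
inverse Wishart measures, which Assiotis~\cite{Assiotis} determined in the
complex case.

\begin{lemma}\label{lem:rep}
For fixed $n$, the law of the Gram matrix of $\xi_1,\dots,\xi_n$ converges in
total variation to the law of $K$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Write the polar decomposition $[g_1\cdots g_n]=\sqrt N\,UH^{1/2}$. The Gram
matrix is $H^{1/2}U^*(B^*B)^{-1}UH^{1/2}$. By unitary invariance,
$U^*(B^*B)^{-1}U$ is independent of $H$ and is distributed as the leading
$n$-by-$n$ block of $(B^*B)^{-1}$. That block is the inverse Gram matrix of
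the first $n$ columns of $B$, projected onto the orthogonal complement of the
others. The complement has dimension $n+\nu$, so the block is distributed as
$K$. Finally, $H\to I$ in probability, and $K$ has a continuous density on the
positive definite cone. Scheff\'e's lemma completes the proof.
\end{proof}

Choose $N=N(n)\ge n^4$ so that the total variation distance is at most $1/n$.
Residuals depend only on the Gram matrix, so we may work with the $\xi_j$ in
place of the $l_j$. Set
\[
Z=\tfrac2\beta\log n,\qquad T=Z^2,\qquad k_1=\lceil\log^2Z\rceil .
\]
For a subspace $V$, let $\Pi_V$ be the orthogonal projector onto $V^\perp$,
and define
\begin{gather*}
\Lambda_V=\Pi_V\Lambda\Pi_V,\qquad
\Gamma_V(t)=t\Lambda_V(I+t\Lambda_V)^{-1},\\
F_V(t)=\log\det(I+t\Lambda_V),\qquad X_V(t)=\tr\Gamma_V(t),\qquad
Y_V(t)=\tr\Gamma_V(t)^2 .
\end{gather*}
We omit the subscript when $V=\{0\}$. Note that $X(t)=tF'(t)$. The next lemma
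contains all that we need about $\Lambda$. Its proof uses different tools from
the rest of the argument, and appears in Appendix~\ref{app}.

\begin{lemma}\label{lem:spec}
As $n\to\infty$, the variable
\[
\frac{F(T)-2Z+(\nu+\frac12-\frac1\beta)\log Z}{\sqrt{\frac2\beta\log Z}}
\]
converges in distribution to a standard real normal variable. Moreover, with
probability $1-o(1)$,
\begin{equation}\label{eq:good}
\begin{gathered}
\tr\Lambda\le Z,\qquad |F(T)-2Z|\le\log^2Z,\qquad |X(T)-Z|\le\log Z,\\
Y(T)\ge0.4Z,\qquad X(t)\le4\sqrt t\quad\text{for }T\le t\le n^2 .
\end{gathered}
\end{equation}
\end{lemma}

We now condition on a matrix $\Lambda$ that satisfies~\eqref{eq:good}, and we
take $n$ large. The $\xi_j$ are then independent with covariance $\Lambda$.
All the estimates below are uniform over such $\Lambda$.

\subsection{The Probability of a Short Residual}

Let $D(V)=F(T)-F_V(T)$. If $\dim V=k$, eigenvalue interlacing gives
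\begin{equation}\label{eq:interlace}
X-k\le X_V\le X,\qquad Y-k\le Y_V\le Y,\qquad 0\le D(V)\le k\log(1+Z^3).
\end{equation}
If $0\ne\eta\in V^\perp$ and $V'=V+\Span\{\eta\}$, Cramer's rule gives
\begin{equation}\label{eq:step}
e^{F_{V'}(t)-F_V(t)}=\frac{\eta^*(I+t\Lambda_V)^{-1}\eta}{\|\eta\|^2}
=1-\frac{\eta^*\Gamma_V(t)\eta}{\|\eta\|^2}.
\end{equation}
We parametrize the relevant residual sizes by
\[
y(u)=\frac{F(T)-Z+\beta^{-1}\log Z-u}{T},\qquad |u|\le\log^2Z .
\]
Thus $Ty(u)=Z+O(\log^2Z)$, and
\begin{equation}\label{eq:invy}
1/y(u)=3Z-F(T)-\beta^{-1}\log Z+u+o(1).
\end{equation}

\begin{lemma}\label{lem:ball}
Let $V$ be a fixed subspace with $\dim V\le k_1$, let $|u|\le\log^2Z$, and let
$\eta=\Pi_V\xi_1$.
\begin{enumerate}
\item[(a)] $c\,e^{\beta(D(V)-u)/2}\le n\Pr\bigl(\|\eta\|^2\le y(u)\bigr)
\le C\,e^{\beta(D(V)-u)/2}$.
\item[(b)] The law of $\eta$ given $\|\eta\|^2\le y(u)$ has density at most
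$C\sqrt Z$ with respect to the centered Gaussian law of covariance
$\Gamma_V(T)/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=T\|\eta\|^2$ and $w=Ty(u)$. Reweighting the law of $\eta$ by
$e^{\beta(F_V(T)-W)/2}$ gives the Gaussian law in~(b). Denote expectation
under that law by $\tilde\E$. Since $n=e^{\beta Z/2}$, every event
$\mathcal E\subset\{W\le w\}$ satisfies
\begin{equation}\label{eq:tilt}
n\Pr(\mathcal E)=\sqrt Z\,e^{\beta(D(V)-u)/2}\;
\tilde\E\bigl[e^{-\beta(w-W)/2}\mathbf 1_{\mathcal E}\bigr].
\end{equation}
Under the new law, $W$ is a sum of independent squared magnitudes of standard
Gaussians, weighted by the eigenvalues of $\Gamma_V(T)$, which lie in $[0,1]$.
By~\eqref{eq:good} and~\eqref{eq:interlace}, its mean is
$X_V(T)=w+O(\log^2Z)$ and its variance is $\frac2\beta Y_V(T)=\Theta(Z)$. The
absolute third central moments of the terms sum to $O(Z)$.

By the Berry--Esseen theorem, the distribution function of $W$ is therefore
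within $C/\sqrt Z$ of the matching normal one. Hence every unit interval has
probability at most $C/\sqrt Z$. For a sufficiently large constant $C_1$, the
interval $[w-C_1,w]$ has probability at least $c/\sqrt Z$. So for
$\mathcal E=\{W\le w\}$ the expectation in~\eqref{eq:tilt} is
$\Theta(1/\sqrt Z)$, which proves~(a). Dividing~\eqref{eq:tilt} by the lower
bound in~(a) proves~(b).
\end{proof}

\subsection{The Avalanche}

Run the peeling algorithm on $\xi_1,\dots,\xi_n$, and let $V_k$ be the span of
the first $k$ selected vectors. Let $m_k$ be the $k$th smallest of the numbers
$\|\xi_j\|^2$. While $|S|<k$, one of the $k$ shortest vectors is still
unselected. Therefore
\begin{equation}\label{eq:mk}
m_1\le\theta\le m_k\quad\text{in every round that starts with }|S|<k .
\end{equation}

\begin{lemma}\label{lem:credit}
With probability $1-o(1)$, we have $D(V_k)\ge k/4$ for all $k\le k_1$.
\end{lemma}

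\begin{proof}
Put $y_1=y(-2\log Z)$. By Lemma~\ref{lem:ball}(a), the number of $j$ with
$\|\xi_j\|^2\le y_1$ is binomial with mean at least $cZ$. So $m_{k_1}\le y_1$
with probability $1-o(1)$. Call a sequence of distinct indices \emph{short} if
each of its vectors has squared distance at most $y_1$ from the span of its
predecessors. By~\eqref{eq:mk}, the sequence $c_1,\dots,c_{k_1}$ is short with
probability $1-o(1)$.

Fix a sequence of length $k\le k_1$ and reveal its vectors in order. By
Lemma~\ref{lem:ball}(a) and~\eqref{eq:interlace}, each vector meets its
distance condition with conditional probability at most $e^{C\log^3Z}/n$. Let
$V$ be the span of the first $k-1$ vectors, and let $\eta$ be the projection
of the last onto $V^\perp$. Call the sequence \emph{bad} if it is short and
$T\eta^*\Gamma_V(T)\eta\le Z/3$.

Under the Gaussian law in Lemma~\ref{lem:ball}(b), this quadratic form is a
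weighted sum of independent squared magnitudes of standard Gaussians. Its
weights lie in $[0,1]$ and its mean is $Y_V(T)\ge0.39Z$. By a Chernoff bound,
it is at most $Z/3$ with probability at most $e^{-cZ}$. There are at most
$n^k$ sequences of length $k$, so the expected number of bad sequences of
length at most $k_1$ is at most
\[
k_1\,e^{Ck_1\log^3Z}\cdot C\sqrt Z\,e^{-cZ}=o(1).
\]
If there is no bad sequence, each of the first $k_1$ selections has
$\eta^*\Gamma_V(T)\eta/\|\eta\|^2\ge Z/(3Ty_1)\ge1/4$. By~\eqref{eq:step},
each of them increases $D$ by at least $1/4$.
\end{proof}

Fix $\delta>0$. By Lemma~\ref{lem:ball}(a), there is a constant $u_0\ge0$ such
that $y_0=y(u_0)$ satisfies
\begin{equation}\label{eq:y0}
\Pr(m_1\le y_0)\le\delta .
\end{equation}
Outside this event, $\theta>y_0$ in every round. We now count the columns
whose residuals have dropped to $y_0$. The subspace $V_k$ depends on all the
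vectors. We handle this dependence with the deletion property and a block
argument taken from the theory of stable compression schemes~\cite{BHMZ}.

\begin{lemma}\label{lem:growth}
There is a constant $k_0\ge54$, depending on $\delta$, such that the following
holds with probability at least $1-\delta-o(1)$. For every $k_0\le k\le k_1$,
at least $e^{k/9}$ indices $j\notin S_k$ have $d_j(S_k)\le y_0$.
\end{lemma}

\begin{proof}
Partition $[n]$ into $2k$ fixed blocks of nearly equal size. Let
$\mathcal I_k$ be the family of unions of $k$ blocks, so
$|\mathcal I_k|\le4^k$. For $I\in\mathcal I_k$, run the algorithm on
$(\xi_i)_{i\in I}$ alone, and let $V^I$ be the span of its first $k$
selections.

At least $n/3$ vectors lie outside $I$, and they are independent of $V^I$.
Suppose that $D(V^I)\ge k/4$. By Lemma~\ref{lem:ball}(a), the number of them
within squared distance $y_0$ of $V^I$ is conditionally binomial, with mean at
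least $ce^{k/8-u_0}$. This is at least $2e^{k/9}$ if $k_0$ is large. So the
number is below $e^{k/9}$ with probability at most $\exp(-e^{k/9}/4)$.
Enlarge $k_0$ so that $\sum_{k\ge k_0}4^k\exp(-e^{k/9}/4)\le\delta$.

Some $I\in\mathcal I_k$ contains $S_k$, and for this $I$ the deletion property
gives $V^I=V_k$. Lemma~\ref{lem:credit} completes the proof.
\end{proof}

The last lemma shows that, once $k_1$ columns have been selected, two more
rounds suffice.

\begin{lemma}\label{lem:finish}
With probability $1-o(1)$, for every $j\notin S_{k_1}$ there is a set $J$,
disjoint from $S_{k_1}\cup\{j\}$, such that $d_i(S_{k_1})\le y_0$ for all
$i\in J$, and $d_j(S_{k_1}\cup J)\le y_0$.
\end{lemma}

\begin{proof}
Fix $I\in\mathcal I_{k_1}$ and $j\in[n]$. Let $V$ be the span of the first
$k_1$ selections on the input indexed by $I\setminus\{j\}$. Put
$\eta_i=\Pi_V\xi_i$ and
\[
J=\{i\notin I\cup\{j\}:\|\eta_i\|^2\le y_0\}.
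\]
Condition on the vectors indexed by $I\setminus\{j\}$, and suppose that
$D(V)\ge k_1/4$. We claim that, except with probability $e^{-cZ^2}$, the
vector $\xi_j$ is within squared distance $y_0$ of
$V+\Span\{\eta_i:i\in J\}$. There are only $e^{O(Z)}$ pairs $(I,j)$. So the
claim, the deletion property, and Lemma~\ref{lem:credit} imply the lemma.

As in the previous proof, $|J|\ge e^{k_1/9}\ge Z^{18}$ except with probability
$e^{-Z^2}$. Given $J$, the vectors $\eta_i$ with $i\in J$ are independent, and
they have the conditional law of Lemma~\ref{lem:ball}(b). Let $\Sigma$ be the
matrix $\E\eta\eta^*$ under this law. We first show that
\begin{equation}\label{eq:cov}
cZ^{-4}\Lambda_V\preceq\Sigma\preceq Z\Lambda_V .
\end{equation}
The upper bound follows from the density bound and
$\Gamma_V(T)/T\preceq\Lambda_V$. For the lower bound, fix a nonzero
$x\in V^\perp$ and let $v=x^*\Gamma_V(T)x/T$. The density bound gives
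$\Pr(|x^*\eta|^2\le\epsilon v)\le C\sqrt{Z\epsilon}$. This is at most $1/2$
for $\epsilon=c/Z$, so $x^*\Sigma x\ge cv/Z$. Finally,
$\Gamma_V(T)/T\succeq\Lambda_V/(1+Z^3)$.

Next let $m=\lceil Z^{15}\rceil$, and consider $m+1$ independent samples
$\zeta_i$ from the same law. Put $H=\sum_i\zeta_i\zeta_i^*$. Let $q$ be the
component of $\zeta_i$ orthogonal to the other samples, and let
$d=\|q\|^2\le y_0$. Then $q^*\zeta_i=d$ and
$q^*(H+y_0I)q=d^2+y_0d\le2y_0d$. The Cauchy--Schwarz inequality gives
\[
d\le2y_0\,\zeta_i^*(H+y_0I)^{-1}\zeta_i .
\]
Let $U=\Span\{\zeta_1,\dots,\zeta_m\}$. We average over $i$ and take
expectations. The map $H\mapsto\tr H(H+y_0I)^{-1}$ is concave and increasing,
so \eqref{eq:cov}, \eqref{eq:interlace}, and~\eqref{eq:good} give
\[
\E\tr(\Pi_U\Sigma)=\E\dist(\zeta_{m+1},U)^2
\le\frac{2y_0}{m+1}\,X\!\left(\frac{(m+1)Z}{y_0}\right)\le\frac C{\sqrt m}.
\]
By~\eqref{eq:cov} again, $\E\tr\Lambda_{V+U}\le CZ^4/\sqrt m=o(Z^{-3})$. Hence
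$\tr\Lambda_{V+U}\le Z^{-3}$ with probability at least $1/2$.

The set $J$ contains at least $Z^2$ disjoint groups of $m$ indices. Except
with probability $2^{-Z^2}$, the span $U$ of some group satisfies
$\tr\Lambda_{V+U}\le Z^{-3}$. The vector $\xi_j$ is independent of everything
revealed so far. By convexity, a centered Gaussian vector $\zeta$ satisfies
$\E\exp\bigl(\|\zeta\|^2/(4\E\|\zeta\|^2)\bigr)\le\sqrt2$. Since
$y_0\ge1/(2Z)$, we get
$\Pr(\|\Pi_{V+U}\xi_j\|^2>y_0)\le\sqrt2\,e^{-Z^2/8}$. This proves the claim.
\end{proof}

\subsection{Completing the Two Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:law} and~\ref{thm:rounds}]
With probability at least $1-2\delta-o(1)$, we have $m_1>y_0$ and the
conclusions of Lemmas~\ref{lem:growth} and~\ref{lem:finish} hold. Assume this.

After at most $k_0$ rounds, $|S|\ge k_0$. A round that starts with
$|S|=k\in[k_0,k_1]$ ends with $|S|\ge e^{k/9}\ge18e^{k/18}$. So each such
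round at least exponentiates $|S|/18$, and at most $\log^*n$ of them are
needed to reach $|S|\ge k_1$. By the end of the next round, every set $J$ of
Lemma~\ref{lem:finish} has been selected. The round after it selects all the
remaining columns. The total is at most $k_0+\log^*n+2$. Renaming $\delta$,
and enlarging the constant to cover small $n$, proves
Theorem~\ref{thm:rounds}.

Now consider a round that starts with $|S|\ge k_0$. We claim that some
unselected column has residual at most $y_0$. If $|S|\le k_1$, this is
Lemma~\ref{lem:growth}. Otherwise take an unselected $j$ and its set $J$.
Either $J\subset S$ and $j$ is such a column, or $J$ contains one. So $\theta$
does not rise in these rounds, and Lemma~\ref{lem:opt} and~\eqref{eq:mk} give
\[
m_1\le1/\rho^*\le m_{k_0}.
\]
By Lemma~\ref{lem:ball}(a), there is a constant $u_1$ such that
$m_{k_0}\le y(-u_1)$ with probability at least $1-\delta$. We now remove the
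conditioning on $\Lambda$. Since $\delta$ is arbitrary, \eqref{eq:invy} shows
that
\[
\rho^*-\bigl(3Z-F(T)-\beta^{-1}\log Z\bigr)
\]
is bounded in probability. Theorem~\ref{thm:law} follows from
Lemma~\ref{lem:spec} and $\log Z=\log\log n+O(1)$.
\end{proof}

\section{The Quality of Exact and Approximate Orderings}\label{sec:babai}

\subsection{The Noise Threshold of the Babai Point}

Let $b=A\mathring x+\sigma g$, where $g$ is a standard Gaussian vector
independent of $A$, and $\mathring x$ lies in $\mathbb Z^n$ or
$\mathbb Z[\ii]^n$. Suppose that $P$ does not depend on $g$. The Babai point
equals $\mathring x$ exactly when every rounding is correct. Given $A$ and
$P$, this has probability
\begin{equation}\label{eq:success}
\prod_{k=1}^n\bigl(1-p(\rho_k)\bigr)^\beta,\qquad
p(\rho)=\Pr\left(|\mathcal N(0,1)|>\frac{\sqrt{\beta\rho}}{2\sigma}\right).
\end{equation}

\begin{theorem}\label{thm:babai}
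Let $A$ be Gaussian, fix $0<\epsilon<1$, and put
$\sigma_n^2=\log n/(4\log\log n)$.
\begin{enumerate}
\item[(a)] If $\sigma^2\le(1-\epsilon)\sigma_n^2$, then under the V-BLAST
permutation, and under the peeling permutation, the Babai point equals
$\mathring x$ with probability $1-o(1)$.
\item[(b)] If $\sigma^2\ge(1+\epsilon)\sigma_n^2$, then under every
permutation chosen from $A$ alone, the Babai point equals $\mathring x$ with
probability $o(1)$.
\end{enumerate}
\end{theorem}

The theorem concerns Babai points only. For binary symbols, other
polynomial-time detectors tolerate much more noise~\cite{Pap}. To prove it, we
must show that few diagonal elements are close to the smallest one.

\begin{lemma}\label{lem:count}
For V-BLAST and for the peeling algorithm, with probability $1-o(1)$ we have
$|\{k:\rho_k\le x\}|\le Cx$ for all $x\ge Z$.
\end{lemma}

\begin{proof}
We again use the vectors $\xi_j$ and condition on~\eqref{eq:good}. Let
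$z=2^iZ\le n$ with $i\ge0$, and let $t=z^2$. Integrating the bound on $X$
gives $F(t)\le3Z+8z\le11z$.

Fix $j$ and $k$. Let $V$ be the span of the first $k-1$ selections when
$\xi_j$ is removed, and let $\eta=\Pi_V\xi_j$. Given $V$, the form
$W=t\eta^*(I+t\Lambda_V)^{-1}\eta$ is a sum of independent squared magnitudes
of standard Gaussians, weighted by the eigenvalues of $\Gamma_V(t)$. So
$\E e^{W/4}\le e^{X_V(t)/2}\le e^{2z}$, and
$\Pr(W>24z)\le e^{-4z}\le n^{-4}$. With probability $1-o(1)$, then,
$W\le24z$ for all $i$, $j$, and $k$.

By the deletion property, this applies to every actual selection $j=c_k$.
By~\eqref{eq:step}, a selection with $\rho_k\le z/48$ lowers $F_V(t)$ by at
least $\log2$. Since $F_V(t)$ is nonnegative and never increases, there are at
most $16z$ such selections. Given $x\ge Z$, take $z\in[48x,96x]$. If
$96x>n$, the bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:babai}]
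(a) We have
$p(\rho)\le e^{-\beta\rho/(8\sigma^2)}\le(\log n)^{-\rho/((1-\epsilon)Z)}$. By
Theorem~\ref{thm:law}, all $\rho_k$ are at least $(1-\epsilon/2)Z$ with
probability $1-o(1)$. Grouping them dyadically and using
Lemma~\ref{lem:count}, we obtain
\[
\sum_kp(\rho_k)\le\sum_{i\ge0}C2^{i}Z\,(\log n)^{-2^i(1+\epsilon/2)}=o(1).
\]

(b) Let $k=\lfloor Z/\log Z\rfloor$. For fixed $c_1,\dots,c_k$, the sum
$\beta(\rho_1+\dots+\rho_k)$ is $\chi^2$ with $O(k^2)$ degrees of freedom.
Choose $a<1$ with $a(1+\epsilon/4)>1$. A Chernoff bound gives
\[
\Pr\bigl(\rho_1+\dots+\rho_k>(1+\epsilon/4)kZ\bigr)
\le e^{O_\epsilon(k^2)}\,n^{-a(1+\epsilon/4)k}.
\]
There are at most $n^k$ choices of $c_1,\dots,c_k$, and $k=o(\log n)$. So with
probability $1-o(1)$, every permutation has
$\rho_1+\dots+\rho_k\le(1+\epsilon/4)kZ$. At least $\epsilon k/6$ of these
$\rho_i$ are then at most $(1+\epsilon/2)Z$. Each of them has
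$p(\rho_i)\ge(\log n)^{-(1+\epsilon/2)/(1+\epsilon)-o(1)}$. Since
$k=(\log n)^{1-o(1)}$, the product in~\eqref{eq:success} tends to zero.
\end{proof}

\subsection{SQRD and Sketches of Fixed Size}

\begin{proposition}\label{prop:heur}
Let $A$ be Gaussian. For every $n$, the following hold.
\begin{enumerate}
\item[(a)] Under SQRD, $\E\rho_1\le C$.
\item[(b)] Let $\Omega$ be an independent $s$-by-$n$ standard Gaussian matrix
over the same field. If $c_1$ is chosen as a function of $\Omega L$, then
$\E\rho_1\le s+\nu+1$.
\end{enumerate}
\end{proposition}

Since $\rho(P)\le\rho_1$, neither SQRD nor a sketch of fixed size obtains the
logarithmic gain. By~\eqref{eq:success}, at any fixed $\sigma>0$ their Babai
points fail with probability bounded away from zero. Also, a Gaussian sketch
needs at least $c\log n$ rows to approximate $\rho^*$ within a constant
factor. The experiments in~\cite{PAT} use $s=22$, which exceeds $2\log n$ at
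the dimensions tested, so their good results are consistent with this bound.

\begin{proof}
(a) When $k$ columns remain, their reduced vectors lie in a space of dimension
$m=k+\nu$. Condition on the selected columns and on all the norms computed so
far. By induction, the directions of the reduced vectors are independent and
uniform, because SQRD looks only at norms. Let $U_j$ be the squared norm of
reduced column $j$, divided by $m$.

One step multiplies each surviving $U_j$ by $\omega=\frac m{m-1}\omega_0$,
where $\omega_0$ is $\mathrm{Beta}(\beta(m-1)/2,\beta/2)$ distributed. The
factor $\omega$ has mean $1$ and variance $O(m^{-2})$, and
$\omega-1\le2/m$. So for $1\le q\le m$,
\[
\E\omega^q\le\E e^{q(\omega-1)}\le e^{Cq^2/m^2}.
\]
Consider the steps that reduce the number of columns from at most $2k$ to $k$,
and take $q=\sqrt k$. Over these steps, the conditional expectation of
$\sum_jU_j^q$ grows by a factor of at most $e^C$. By Jensen's inequality,
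$\E\max_jU_j$ grows by a factor of at most $(2ke^C)^{1/\sqrt k}$. The product
of these factors over $k=1,2,4,\dots$ converges. Initially
$\E\max_jU_j\le C$, and at the end $\rho_1=(1+\nu)U_j$.

(b) Given $K$, the law of $\Omega L$ does not depend on the factor of $K$ that
is used. So we may apply an $s$-by-$N$ Gaussian $\Omega$ to the vectors
$\xi_j=\Lambda^{1/2}g_j$ and let $N\to\infty$. Let $\Pi$ project onto the
orthogonal complement of the columns of $\Lambda^{1/2}\Omega^*$. Given
$\Lambda$ and $\Omega$, the choice of $c_1$ depends only on the vectors
$(I-\Pi)g_j$, so it is independent of the vectors $\Pi g_j$. Shifting a
centered Gaussian vector cannot increase the probability of a centered ball
(Anderson's inequality). Hence, for a fresh standard Gaussian vector $g$,
\[
\Pr(\|\xi_{c_1}\|^2\le y)\le\Pr(\|\Lambda^{1/2}\Pi g\|^2\le y)
=\Pr(\|\Pi\Lambda^{1/2}g\|^2\le y).
\]
The last norm is the distance from one vector of covariance $\Lambda$ to the
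span of $s$ others. By Lemma~\ref{lem:rep} with $s+1$ columns, its inverse
square converges in law to $\chi^2_{\beta(s+\nu+1)}/\beta$. That variable
therefore stochastically dominates $\rho_1$.
\end{proof}

\section{Tournaments and Parallel Algorithms in the Worst Case}\label{sec:worst}

The \emph{ratio} of a permutation is $\sqrt{\rho^*/\rho(P)}$. Every $|R_{ii}|$
lies between the extreme singular values of $A$, so the ratio never exceeds
the condition number.

By a \emph{binary tournament with block size $b$} we mean any algorithm that
begins as follows. The columns of $L$ are split into two fixed halves. Each
half nominates $b$ of its columns, by a possibly randomized rule that depends
only on the Gram matrix of that half. Then $b$ of the $2b$ nominees become
$c_1,\dots,c_b$. This last choice, and all later ones, are unrestricted. The
binary reduction trees of~\cite{DGGX} have this form at the root.

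\begin{theorem}\label{thm:worst}
Fix $\kappa\ge300$, and consider matrices of full column rank with condition
number at most $\kappa$.
\begin{enumerate}
\item[(a)] Suppose that each round selects the $b$ columns with the smallest
residuals, where $b$ may vary but is at most half the number of remaining
columns, rounded up. Then the ratio is at most $\kappa/\sqrt{\log\kappa}$.
With the largest $b$ there are $O(\log n)$ rounds, and the algorithm is in
$\mathsf{NC}$ for rational input.
\item[(b)] If an $\mathsf{NC}$ algorithm achieves ratio
$\kappa/(100\sqrt{\log\kappa})$ on all such rational matrices, then
$\mathsf P=\mathsf{NC}$.
\item[(c)] For every binary tournament with block size $b>2\log_2\kappa$,
there are arbitrarily large such matrices on which its ratio exceeds
$\kappa/(100\sqrt{\log\kappa})$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The rule in~(a) is itself a tournament, in which every node passes on its $b$
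shortest columns.

\begin{proof}[Proof of (a)]
Scale so that the eigenvalues of $K$ lie in $[1,\kappa^2]$, and let
$\tau=1/\rho^*\ge1$. At the start of a round, the Gram matrix $K'$ of the $n'$
reduced columns is a Schur complement of $K$. So its eigenvalues also lie in
$[1,\kappa^2]$. Eliminate these columns in the order in which they occur in an
optimal ordering. Each residual is then at most $\tau$, so
$\det K'\le\tau^{n'}$.

By concavity of the logarithm, $x\le1+\kappa^2\log x/\log\kappa^2$ on
$[1,\kappa^2]$. So the average residual $\tr K'/n'$ is at most
$1+\kappa^2\log\tau/\log\kappa^2$. Each selected residual is at most twice the
average. Since $\log\tau\le\tau/e$, the squared ratio is at most
$2+\kappa^2/(e\log\kappa)\le\kappa^2/\log\kappa$. Each round needs a Schur
complement of $K$ and a sort, both of which are in $\mathsf{NC}$.
\end{proof}

For the lower bounds we encode logical deductions in a matrix. Consider a
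system of clauses $c=(B_c\to h_c)$. The body $B_c$ is a set of at most two
variables, the head $h_c$ is a variable outside $B_c$, and each variable
occurs in at most six clauses. The \emph{derivable} variables form the
smallest set that contains $h_c$ whenever it contains $B_c$.

Let $r$ be the largest integer with $5\cdot2^r\sqrt r\le\kappa$. Then
$r+1\le\log_2\kappa$, and maximality gives
\begin{equation}\label{eq:gap}
2^r/5>\kappa/(50\sqrt{\log_2\kappa})>\kappa/(100\sqrt{\log\kappa}).
\end{equation}
Take orthonormal coordinate vectors $e_v$, one for each variable, and
$e_{c,i,\pm}$, one for each clause $c$, index $1\le i\le r$, and sign. Let
$\hat L$ have the columns
\[
l_{c,i,\pm}=2^ie_{h_c}\pm2^r\sum_{v\in B_c}e_v+e_{c,i,\pm}.
\]
Put $K=\hat L^T\hat L$ and $A=\hat LK^{-1}$. Then $(A^TA)^{-1}=K$, so the
residuals for $A$ can be computed from $\hat L$.

\begin{lemma}\label{lem:gadget}
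The condition number of $A$ is at most $\kappa$. If all the variables are
derivable, then $1/\rho^*\le25$. A column of a clause $c$ has residual at
least $4^r$ if some $v\in B_c$ occurs in no clause of an earlier selection.
\end{lemma}

\begin{proof}
Write $K=I+H^TH$, where $H$ consists of the rows of $\hat L$ indexed by
variables. In $HH^T$, the cross terms between head and body cancel over the
two signs. Each occurrence of a variable $v$ contributes at most
$4r4^re_ve_v^T$ in the semidefinite order. So
$I\preceq K\preceq25r4^rI\preceq\kappa^2I$.

Suppose that all the variables are derivable. Order the clauses so that each
body variable is the head of an earlier clause. Select the columns clause by
clause, in order of increasing $i$. Once both $l_{c,i,\pm}$ are selected,
their average shows that $2^ie_{h_c}$ is within distance $1$ of the selected
span. For $i=0$ this holds trivially. So each column is at distance at most
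$2+|B_c|+1\le5$ from the span of its predecessors.

For the last claim, the column has coordinate $\pm2^r$ along $e_v$, and all
the earlier columns are orthogonal to $e_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b) and (c)]
(b) Evaluating a monotone circuit with fan-in and fan-out at most two is
$\mathsf P$-complete~\cite{GHR}. Introduce variables $v_1,\dots,v_q$ for its
inputs and gates. A true input gives a clause with an empty body, an AND gate
gives one clause, and an OR gate gives two. Add new variables $w_1,\dots,w_q$
and the clauses $v_{\rm out}\to w_1$, $w_i\to w_{i+1}$, and $w_i\to v_i$. The
resulting matrix $A$ is computable in $\mathsf{NC}$.

If the output is true, every variable is derivable. By
Lemma~\ref{lem:gadget} and~\eqref{eq:gap}, the algorithm returns an ordering
whose residuals are all below $4^r$. If the output is false, $v_{\rm out}$ is
not derivable. In any ordering, consider the first column whose clause has an
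underivable body variable. The clauses of the earlier columns contain only
derivable variables, so this column has residual at least $4^r$. The residuals
of a given ordering are ratios of minors of $K$, so the two cases can be
distinguished in $\mathsf{NC}$.

(c) Let $q\ge2b$. The first half consists of the columns of the $q$ clauses
$v_i\to v_{i+1}$, with indices modulo $q$. For an index $a$, the second half
consists of the columns of the $q$ clauses
\[
\emptyset\to v_a,\qquad v_{a+1}\to w_1,\qquad
w_i\to w_{i+1}\quad(1\le i\le q-2).
\]
All the variables are derivable, so $1/\rho^*\le25$. The Gram matrix of the
first half does not depend on $a$. So we can choose $a$ such that, with
probability at least $1-b/q\ge1/2$, no column of $v_a\to v_{a+1}$ is
nominated. Since $b>2r$, one of $c_1,\dots,c_b$ does not belong to
$\emptyset\to v_a$. The first such column has a body variable other than
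$v_a$, so its residual is at least $4^r$. Now apply~\eqref{eq:gap}.
\end{proof}

\section{Conclusions}\label{sec:concl}

On square and nearly square Gaussian matrices, optimal ordering raises the
smallest squared diagonal element of $R$ from order $1$ to order $\log n$.
SQRD and sketches of fixed size do not. The exact optimum can be reached in
$\log^*n+O(1)$ rounds, each an unpivoted block QR step. In the worst case,
binary tournaments with large blocks improve on the trivial ratio by a factor
of order $\sqrt{\log\kappa}$ and no more. The same holds for $\mathsf{NC}$
algorithms unless $\mathsf P=\mathsf{NC}$.

Our Gaussian results are asymptotic. The constant that the proof gives in
Theorem~\ref{thm:rounds} is very large, and we have not measured the number of
rounds at practical dimensions. We also have not proved a matching lower bound
on the number of rounds. Finally, Lemma~\ref{lem:rep} relies on unitary
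invariance. Do Theorems~\ref{thm:law} and~\ref{thm:rounds} hold for other
distributions with independent entries?

\appendix

\section{Proof of the Auxiliary Spectral Lemma}\label{app}

We prove Lemma~\ref{lem:spec} by the loop-equation method of
Johansson~\cite{Johansson}. Bourgade, Mody, and Pain~\cite{BMP} used this
method to obtain central limit theorems with logarithmic variance for
characteristic polynomials of $\beta$-ensembles. Collins-Woodfin and
Le~\cite{CWL} proved such a theorem at the soft edge of the Laguerre ensemble.
We need one near its hard edge.

\paragraph{The loop equation.}
The eigenvalues $\mu_i$ of $B^*B$ have joint density proportional to
\[
\prod_i\mu_i^{\beta(\nu+1)/2-1}e^{-\beta\mu_i/2}\prod_{i<j}|\mu_i-\mu_j|^\beta .
\]
Let $t=z^2$ with $1/2\le z\le2n$, and let $s=t/N\le1$. The eigenvalues of
$\Gamma(t)$ are $\gamma_i(t)=s/(\mu_i+s)$. We write $X,Y,\gamma_i$ for the
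values at $t$, and put $v_i=\mu_i\gamma_i$. Then
\[
\frac{\partial v_i}{\partial\mu_i}=\gamma_i^2,\qquad
\frac{v_i-v_j}{\mu_i-\mu_j}=\gamma_i\gamma_j,\qquad \sum_iv_i=t-sX .
\]
Integrate by parts along the vector field $(v_i)$. There are no boundary
terms, because $v_i$ vanishes linearly at $\mu_i=0$. For smooth bounded $f$
with bounded derivatives, we obtain
\begin{equation}\label{eq:loop}
\E[f\Psi]=-\frac2\beta\,\E\sum_iv_i\frac{\partial f}{\partial\mu_i},\qquad
\Psi=X^2-t+\Bigl(\nu+1-\frac2\beta+s\Bigr)X+\Bigl(\frac2\beta-1\Bigr)Y .
\end{equation}

\paragraph{Estimates for $X$ and $Y$.}
Recall that $0\le Y\le X$. Taking $f=1$ gives $\E X^2\le t+C\,\E X$, so
$\E X\le z+C$. Next take $f=\Delta:=X-z$. The right side of~\eqref{eq:loop} is
$\frac2\beta\E\sum_i\gamma_i^2(1-\gamma_i)\le2\E X$. Hence
\[
\E[\Delta^2(X+z)]\le C\,\E[(|\Delta|+1)(X+z)].
\]
Using $C|\Delta|\le(\Delta^2+C^2)/2$, we get
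$z\E\Delta^2\le C\,\E(X+z)$. Therefore
\begin{equation}\label{eq:X}
\E\bigl(X(z^2)-z\bigr)^2\le C\qquad(1/2\le z\le2n).
\end{equation}
We have $Y=X-tX'(t)$, and $X$ is concave in $t$. So for $0<h\le1/2$,
\[
\frac{X(t+ht)-X(t)}h\le tX'(t)\le\frac{X(t)-X(t-ht)}h .
\]
By~\eqref{eq:X}, both bounds are within $O(zh+1/h)$ of $z/2$ in $L^1$. Taking
$h=1/(2\sqrt z)$ gives
\begin{equation}\label{eq:Y}
\E\bigl|Y(z^2)-z/2\bigr|\le C\sqrt z\qquad(1\le z\le n).
\end{equation}

\paragraph{The trace.}
Given $\Lambda$, the Paley--Zygmund inequality gives
$\|\xi_1\|^2\ge\frac12\tr\Lambda$ with probability at least $1/12$. The law of
$\|\xi_1\|^2$ is within $1/n$ in total variation of that of $K_{11}$, which is
$\beta/\chi^2_{\beta(\nu+1)}$. So $\tr\Lambda$ is bounded in probability, and
so is $F(1)\le\tr\Lambda$.

\paragraph{The central limit theorem.}
Let $a=\nu+\frac12-\frac1\beta$ and
\[
\Phi=F(T)-F(1)-2(Z-1)+a\log Z
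=\int_1^Z\frac{2(X(z^2)-z)+a}{z}\,dz .
\]
For real $|x|\le1$, put $f=e^{\ii x\Phi}$ and $\psi(x)=\E f$. Let
$1\le z\le Z$. Since $\partial F(T)/\partial\mu_i=-\gamma_i(T)/\mu_i$,
equation~\eqref{eq:loop} becomes
\[
\E[f\Psi]=\frac{2\ii x}\beta\,\E[fJ],\qquad
J=\sum_i\gamma_i(t)\bigl(\gamma_i(T)-\gamma_i(1)\bigr).
\]
We have $\gamma_i(t)(1-\gamma_i(T))\le(t/T)\gamma_i(T)$, so
$0\le X(t)-J\le(t/T)X(T)+X(1)$. By~\eqref{eq:X} and~\eqref{eq:Y}, and since
$sz\le1$,
\[
\E|J-z|\le C(1+z^2/Z),\qquad \E\bigl|\Psi-2z(X-z)-az\bigr|\le C\sqrt z .
\]
Dividing by $z^2$, we obtain
\[
\E\left[f\cdot\frac{2(X-z)+a}z\right]
=\frac{2\ii x}{\beta z}\,\psi(x)+O\bigl(z^{-3/2}+Z^{-1}\bigr).
\]
Integrating over $z\in[1,Z]$ gives
\[
\psi'(x)=\ii\,\E[f\Phi]=-\tfrac2\beta x\log Z\cdot\psi(x)+O(1).
\]
Since $\psi(0)=1$, it follows that $\psi(x)=e^{-x^2\log Z/\beta}+O(|x|)$. By
L\'evy's continuity theorem, $\Phi/\sqrt{(2/\beta)\log Z}$ is asymptotically
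standard normal. As $F(1)$ is bounded in probability, this proves the first
assertion of the lemma, and with it the bound on $F(T)$ in~\eqref{eq:good}.

The bounds on $X(T)$ and $Y(T)$ follow from~\eqref{eq:X} and~\eqref{eq:Y}.
Finally, $\Pr(X(z^2)>2z)\le C/z^2$. Summing over $z=2^iZ\le2n$ and using the
monotonicity of $X$ gives the last bound in~\eqref{eq:good}.\qed

\begin{thebibliography}{99}\small

\bibitem{AM} R.~Anderson and E.~W. Mayr, \emph{A P-complete problem and
approximations to it}, technical report, Stanford University, 1984.

\bibitem{Assiotis} T.~Assiotis, \emph{Ergodic decomposition for inverse
Wishart measures on infinite positive-definite matrices}, SIGMA 15 (2019), 067.

\bibitem{Babai} L.~Babai, \emph{On Lov\'asz' lattice reduction and the nearest
lattice point problem}, Combinatorica 6 (1986), 1--13.

\bibitem{BHC} J.~Benesty, Y.~Huang, and J.~Chen, \emph{A fast recursive
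algorithm for optimum sequential signal detection in a BLAST system}, IEEE
Trans. Signal Process. 51 (2003), 1722--1730.

\bibitem{BMP} P.~Bourgade, K.~Mody, and M.~Pain, \emph{Optimal local law and
central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022).

\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy,
\emph{Proper learning, Helly number, and an optimal SVM bound}, Proc. COLT,
2020.

\bibitem{CP} X.-W. Chang and C.~C. Paige, \emph{Euclidean distances and least
squares problems for a given set of vectors}, Appl. Numer. Math. 57 (2007),
1240--1244.

\bibitem{CWL} E.~Collins-Woodfin and H.~G. Le, \emph{An edge CLT for the log
determinant of Laguerre beta ensembles}, arXiv:2209.03271, 2022.

\bibitem{DGGX} J.~Demmel, L.~Grigori, M.~Gu, and H.~Xiang,
\emph{Communication avoiding rank revealing QR factorization with column
pivoting}, SIAM J. Matrix Anal. Appl. 36 (2015), 55--89.

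\bibitem{DGHL} J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou,
\emph{Communication-optimal parallel and sequential QR and LU
factorizations}, SIAM J. Sci. Comput. 34 (2012), A206--A239.

\bibitem{GHR} R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo, \emph{Limits to
Parallel Computation: P-Completeness Theory}, Oxford University Press, 1995.

\bibitem{Hassibi} B.~Hassibi, \emph{An efficient square-root algorithm for
BLAST}, Proc. IEEE ICASSP, 2000.

\bibitem{JMT} J.~Jiang, M.~Mitzenmacher, and J.~Thaler, \emph{Parallel peeling
algorithms}, arXiv:1302.7014, 2013.

\bibitem{JVL} Y.~Jiang, M.~K. Varanasi, and J.~Li, \emph{Performance analysis
of ZF and MMSE equalizers for MIMO systems: an in-depth study of the high SNR
regime}, IEEE Trans. Inform. Theory 57 (2011), 2008--2026.

\bibitem{Johansson} K.~Johansson, \emph{On fluctuations of eigenvalues of
random Hermitian matrices}, Duke Math. J. 91 (1998), 151--204.

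\bibitem{LMM} M.~Leoncini, G.~Manzini, and L.~Margara, \emph{Parallel
complexity of numerically accurate linear system solvers}, SIAM J. Comput. 28
(1999).

\bibitem{LG} S.~Loyka and F.~Gagnon, \emph{On outage and error rate analysis
of the ordered V-BLAST}, IEEE Trans. Wireless Commun. 7 (2008);
arXiv:0810.2323.

\bibitem{MB} D.~W. Matula and L.~L. Beck, \emph{Smallest-last ordering and
clustering and graph coloring algorithms}, J. ACM 30 (1983), 417--427.

\bibitem{OT} S.~\"Ozyurt and M.~Torlak, \emph{Exact joint distribution
analysis of zero-forcing V-BLAST gains with greedy ordering},
arXiv:1309.5836, 2013.

\bibitem{Pap} D.~Papailiopoulos, \emph{Polynomial-time MIMO detection at the
maximum-likelihood threshold}, arXiv:2609.19405, 2026.

\bibitem{PAT} T.~Pelleg, H.~Avron, and S.~Toledo, \emph{High-performance
algorithms for computing the V-BLAST permutation}, arXiv:2611.33028, 2026.

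\bibitem{Vavasis} S.~A. Vavasis, \emph{Gaussian elimination with pivoting is
P-complete}, SIAM J. Discrete Math. 2 (1989), 413--423.

\bibitem{WFGV} P.~W. Wolniansky, G.~J. Foschini, G.~D. Golden, and R.~A.
Valenzuela, \emph{V-BLAST: an architecture for realizing very high data rates
over the rich-scattering wireless channel}, Proc. URSI ISSSE, 1998, 295--300.

\bibitem{SQRD} D.~W\"ubben, R.~B\"ohnke, J.~Rinas, V.~K\"uhn, and K.~D.
Kammeyer, \emph{Efficient algorithm for decoding layered space-time codes},
Electron. Lett. 37 (2001), 1348--1350.

\end{thebibliography}

\end{document}
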